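# Perfectly Secure Multiplication of Tall Matrices at Processing Load 1/m Needs Exactly 3t+2m−1 Workers for t ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sources hold private matrices $\mathbf A,\mathbf B\in\mathbb F_q^{z\times v}$, and a master wants $\mathbf A\mathbf B^T$. The computation is delegated to $N$ workers, up to $t$ of whom are malicious, and it must be perfectly private and free of error. Linear operations and communication are unlimited. However, in an undisturbed run, each worker may process nonlinearly only a $1/m$ fraction of the input size, and the sources and the master together only a $1/(4m)$ fraction. Polynomial sharing solves this problem with $3t+2m-1$ workers if $m\mid v$ and $q\ge 3t+2m$. We prove that no scheme uses fewer workers when $t\ge2$ and $z\ge16m^2(2v+\log_q z)$. This converse holds over every finite field, for any number of rounds and arbitrary nonlinear functions. For algebraic schemes, which use the same polynomials over all finite fields of large characteristic, it holds for $t\ge2$ and matrices of every shape. For such schemes we also show that any $N-3t$ workers together need a number of multiplications that is at least half the border rank of the whole product.

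**Index Terms:** multi-party computation, coded computing, recovery threshold, converse bounds.

## I. Introduction

A large computation on private data is often handed to a cluster of machines that cannot all be trusted. Secure multi-party computation (MPC) makes this possible without cryptographic assumptions. The BGW protocol [2] tolerates $t$ malicious parties among $3t+1$, with perfect privacy and zero error. It does not divide the work, since each party multiplies shares as large as the data. Packed secret sharing [3] divides the work, at the price of more parties.

Coded computing studies this price closely. For matrix multiplication with stragglers, MatDot and entangled polynomial codes let each worker multiply a $1/m$ fraction of each factor, and recover the product from any $2m-1$ workers [4], [5]. Lagrange codes extend the approach to polynomial functions, with privacy [6]. Polynomial sharing brings these codes into interactive MPC [7]. Hoseini Najarkolaei, Maddah-Ali and Aref [1] made polynomial sharing robust against malicious workers. They showed that $3t+2m-1$ workers suffice with shares of relative size $1/m$, and gave no converse.

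The closest converses that we know are of two kinds. The first kind is exact but assumes a linear one-shot code: each worker receives linear combinations of blocks, multiplies them once, and never talks to another worker. This gives $2m-1$ without privacy [4], and $2m+2t-1$ for $t$-private codes that tolerate stragglers [8]. The second kind covers general protocols, but bounds communication only up to constant factors [9], [10]. Neither says whether interaction and nonlinear processing can reduce the term $2m-1$. Nonlinear protocols can be far stronger than linear constructions suggest, as the recent quasi-polynomial protocols for arbitrary functions show [11].

In this paper, we limit the amount of data that a worker processes nonlinearly, and leave its communication and linear operations free. Under this constraint we show that $3t+2m-1$ is the exact threshold for $t\ge2$, provided the sources and the master do little nonlinear work. For sufficiently tall matrices the result holds for arbitrary schemes. For all shapes, including square matrices, it holds for algebraic schemes.

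The proof splices three honest executions into a fourth, in which only $t$ workers have cheated. Correctness of the fourth execution forces complementary groups of workers to determine complementary parts of the input. Two of the $t$ corruptions are used to show that each group still determines its part after losing any one member. Such redundant knowledge costs entropy, and an average over all groups gives exactly $2m-1$.

Splicing is an additive version of the cut-and-paste arguments used in impossibility proofs for MPC. The orthogonality it yields is familiar for products of linear codes [4], [12]. The entropy calculation uses Han's dual total correlation [13], and is close to the converse for priority encoding transmission [14].

Section II gives the model and Section III the results. Section IV develops two tools. Sections V and VI prove the converses for arbitrary and algebraic schemes, and Section VII bounds the number of multiplications. Section VIII gives a matching scheme, and Section IX proves its privacy.

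## II. Problem Setting

The system consists of two sources, $N$ workers and a master. The network is synchronous, with private links and a broadcast channel. The sources hold $\mathbf A,\mathbf B\in\mathbb F_q^{z\times v}$, and we write $\mathbf X=(\mathbf A,\mathbf B)$. A *symbol* is an element of $\mathbb F_q$, so the input size is $2zv$ symbols. Entropies are in base $q$.

Each party has a *regular program*. This is a fixed finite sequence of instructions of the following kinds.

1. **Linear processing.** Draw a uniformly random symbol, or form an affine combination, with fixed coefficients, of symbols already held.
2. **Communication.** Send, broadcast or receive a symbol.
3. **Nonlinear processing.** *Load* a symbol already held, or compute a new symbol as an arbitrary fixed function of all the symbols that this party has loaded so far.
4. **Checking.** Check that a symbol already held is zero.

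A party whose check fails may leave its regular program and run any recovery procedure. No check may fail when all parties are honest. The regular program of the master outputs a designated $z\times z$ array of its symbols.

Let $O_n$ be the list of symbols loaded by worker $n$, and let $O_{\mathcal S}=(O_n)_{n\in\mathcal S}$. Let $O_0$ be the list of symbols loaded by the sources and the master. The *load* and the *outer load* of the scheme are
$$
\lambda=\max_{1\le n\le N}\frac{|O_n|}{2zv},\qquad \lambda_0=\frac{|O_0|}{2zv},
$$
where $|\cdot|$ is the length of a list.

The *view* of a party consists of its input, its random symbols and the symbols it receives. A scheme is *$t$-secure* if the following conditions hold whenever at most $t$ workers are malicious.

- **Correctness:** The master outputs $\mathbf A\mathbf B^T$ with probability one, for every input.
- **Privacy for the workers:** The distribution of the joint view of the malicious workers does not depend on $\mathbf X$.
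- **Privacy for the master:** The distribution of the master's view depends on $\mathbf X$ only through $\mathbf A\mathbf B^T$.

The converses do not use the last condition.

**Definition 1.** The *recovery threshold at load $1/m$*, denoted by $N^*(t,m)$, is the least $N$ for which a $t$-secure scheme exists with $\lambda\le 1/m$ and $\lambda_0\le1/(4m)$.

**Definition 2.** A scheme is *algebraic* if it has three properties. Its outer load is zero. Its coefficients are rational numbers, and its nonlinear functions are polynomials with rational coefficients. Its regular programs, with suitable recovery procedures, are $t$-secure over every finite field of sufficiently large characteristic.

**Remark 1:** Any protocol of bounded length whose coins are uniform symbols can be written in the above form, because a party may load its entire view. The model only fixes how cost is counted. Some limit on $\lambda_0$ is needed, since otherwise the sources or the master could do the multiplication themselves.

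**Remark 2:** The constraint in [1] is on the size of the shares sent by the sources. On its own, that constraint does not limit work, because the workers may reshare their shares and run BGW on the full matrices. Our constraint is on the size of what a worker multiplies. The converses below concern this constraint, and not the storage-only threshold of [1]. The scheme of Section VIII satisfies both.

## III. Main Results

**Theorem 1.** *Let $t\ge2$ and $N\ge3t$. For a $t$-secure scheme over any finite field $\mathbb F_q$, put*
$$
\eta=\lambda_0+(N-3t+4)\,\frac{2v+\log_q z}{z}.
$$
*If $\eta<1$, then $N>3t$ and*
$$
\lambda\ \ge\ \frac{2(1-\eta)}{N-3t+1}.
$$

**Theorem 2.** *Let $t\ge2$ and $z\ge16m^2(2v+\log_qz)$. Then $N^*(t,m)\ge3t+2m-1$. If also $m\mid v$ and $q\ge3t+2m$, then*
$$
N^*(t,m)=3t+2m-1 .
$$

**Theorem 3.** *Let $t\ge2$ and $m\mid v$, and let $z$ be arbitrary. The least number of workers in an algebraic $t$-secure scheme with load at most $1/m$ is $3t+2m-1$.*

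The last result counts multiplications. Let $R$ be the rank over $\mathbb Q$ of the bilinear map $(\mathbf A,\mathbf B)\mapsto\mathbf A\mathbf B^T$. Let $\underline R$ be its border rank over $\mathbb C$, that is, the least $r$ such that it is a limit of bilinear maps of rank at most $r$.

**Theorem 4.** *Let $t\ge1$ and $N>3t$. In an algebraic $t$-secure scheme, suppose that worker $n$ evaluates its polynomials by a circuit with $s_n$ nonscalar multiplications. Then every set $\mathcal U$ of $N-3t$ workers satisfies*
$$
\sum_{n\in\mathcal U}s_n\ \ge\ \underline R/2 .
$$
*Conversely, there is an algebraic $t$-secure scheme with $s_n\le\lceil 2R/(N-3t)\rceil$ for every $n$.*

**Remark 3:** The aspect ratio required in Theorem 2 does not grow with the data. If $\log_q z\le v$, then $z=48m^2v$ suffices. This is the task of computing all pairwise products between two lists of $48m^2$ square matrices.

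**Remark 4:** Against semi-honest workers, $2t+m$ workers suffice over suitable fields [15]. Thus zero-error protection against malicious workers costs $t$ additional workers, and also raises the term $m$ to $2m-1$. For $t=m=20$, the $99$ workers used in [1] cannot be reduced to $98$ at load $1/20$ under the conditions of Theorem 2 or 3.

**Remark 5:** At $N=3t+1$, Theorem 4 says that *every single worker* needs $\underline R/2$ multiplications, however large the cluster is. A bound of half the rank is known for the referee of a non-interactive arithmetic protocol with preprocessing [16]. In Theorem 4 the bound comes from security, and it applies to every group of $N-3t$ workers.

**Remark 6:** Two cases remain open: $t=1$, and non-algebraic schemes for matrices that are not tall. For them, Corollary 1 below gives $N^*(t,m)\ge3t+m$.

## IV. Preliminaries

An *honest execution* is the vector $e$ of the values of all symbols of all parties in a run where nobody deviates. It is determined by the inputs and the random symbols. We write $\mathbf A(e)$, $O_n(e)$, and so on for its parts. Every $t$-secure scheme has the following properties.

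**(F1)** In an honest execution, all checked symbols are zero and the output is $\mathbf A\mathbf B^T$.

**(F2)** Let $\mathcal C$ be a set of at most $t$ workers. Fix any inputs, any random symbols for the parties outside $\mathcal C$, and any values for the symbols sent by $\mathcal C$. Run the regular programs of the parties outside $\mathcal C$. If all their checked symbols are zero, then the output is $\mathbf A\mathbf B^T$.

**(F3)** For a set of at most $t$ workers, the set of its possible views in honest executions is the same for every input.

### A. Splicing Executions

**Lemma 1.** *Let $e,e',e''$ be honest executions, and let $\mathcal C$ be a set of at most $t$ workers. Suppose that for every $n\in\{0,1,\dots,N\}\setminus\mathcal C$ we have $O_n(e')=O_n(e)$ or $O_n(e'')=O_n(e)$. Write*
$$
(\mathbf A',\mathbf B')=\mathbf X(e')-\mathbf X(e),\qquad(\mathbf A'',\mathbf B'')=\mathbf X(e'')-\mathbf X(e).
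$$
*Then*
$$
\mathbf A'\mathbf B''^T+\mathbf A''\mathbf B'^T=0. \tag{1}
$$

**Proof:** Put $e^*=e'+e''-e$. Since the coefficients sum to one, $e^*$ satisfies every affine relation that holds in all honest executions. These relations include the linear instructions, the equalities between sent and received symbols, and the checks.

Consider a party outside $\mathcal C$, and suppose that it loads the same symbols in $e'$ and $e$. Then the results of its nonlinear instructions are also the same in $e'$ and $e$. So its loaded symbols and nonlinear results in $e^*$ are those of $e''$, and they are consistent with each other. The other case is symmetric.

Hence, outside $\mathcal C$, the vector $e^*$ is a run of the regular programs in which every check passes. By (F1) and (F2),
$$
\mathbf A(e^*)\mathbf B(e^*)^T=\mathbf A(e')\mathbf B(e')^T+\mathbf A(e'')\mathbf B(e'')^T-\mathbf A(e)\mathbf B(e)^T .
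$$
Expanding both sides gives (1). ∎

From now on, entropies refer to an honest execution with uniformly random $\mathbf X$.

**Corollary 1.** *For every $t\ge1$ and $N\ge3t$, a $t$-secure scheme satisfies $(N-3t)\lambda+\lambda_0\ge1$.*

**Proof:** Partition the workers into sets $\mathcal S_1,\mathcal S_2,\mathcal C$ of size $t$ and a remainder $\mathcal U$. Suppose that $e$ and $e'$ agree on $O_0$ and $O_{\mathcal S_1\cup\mathcal U}$. By (F3), every difference $(\mathbf A'',\mathbf B'')$ is realized by some $e''$ that agrees with $e$ on $O_{\mathcal S_2}$. So (1) holds for all $(\mathbf A'',\mathbf B'')$, which forces $\mathbf A'=\mathbf B'=0$. Thus $\mathbf X$ is a function of $(O_0,O_{\mathcal S_1\cup\mathcal U})$. By privacy,
$$
2zv=H(\mathbf X\mid O_{\mathcal S_1})\le|O_0|+|O_{\mathcal U}|. \qquad ∎
$$

### B. An Inequality for Polymatroids

A *polymatroid* on a finite set $\mathcal U$ is a nondecreasing submodular set function $\rho$ with $\rho(\emptyset)=0$. Joint conditional entropies and ranks of families of linear maps are examples. Define
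$$
D_\rho(\mathcal P)=\rho(\mathcal P)-\sum_{i\in\mathcal P}\big(\rho(\mathcal P)-\rho(\mathcal P\setminus i)\big).
$$
Submodularity gives $D_\rho\ge0$. For entropies, $D_\rho$ is the dual total correlation [13].

**Lemma 2.** *Let $\rho_1,\rho_2$ be polymatroids on a set $\mathcal U$ of size $K+2$, where $K\ge0$, and let $\kappa>0$. Suppose that*
$$
D_{\rho_1}(\mathcal P)+D_{\rho_2}(\mathcal Q)\ge\kappa
$$
*for every partition of $\mathcal U$ into nonempty sets $\mathcal P$ and $\mathcal Q$. Then $K\ge1$, and some $i\in\mathcal U$ satisfies*
$$
\rho_1(\{i\})+\rho_2(\{i\})\ge\frac{4\kappa}{K+1}.
$$

**Proof:** Let $E_k$ be the average of $\rho_1$ over sets of size $k$. Let $d_k$ be the average of $D_{\rho_1}$ over sets of size $k+1$. Then
$$
d_k=(k+1)E_k-kE_{k+1}\ge0,\qquad d_0=0 .
$$
Define $E'_k$ and $d'_k$ from $\rho_2$ in the same way. Averaging the hypothesis gives
$$
d_k+d'_{K-k}\ge\kappa,\qquad 0\le k\le K. \tag{2}
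$$
Since $d_0=d'_0=0$, this excludes $K=0$, and it gives $d_K,d'_K\ge\kappa$. Since $E_{K+1}\ge E_K$, we have $E_K\ge d_K\ge\kappa$. Likewise $E'_K\ge\kappa$.

Put $c_k=1/(k(k+1))$. The identities $E_k/k-E_{k+1}/(k+1)=c_kd_k$ telescope to
$$
E_1=\frac{E_K}{K}+\sum_{k=1}^{K-1}c_kd_k .
$$
Add the same identity for $E'_1$ and apply (2). This gives
$$
E_1+E'_1\ \ge\ \kappa\Big(\frac2K+\sum_{k=1}^{K-1}\min(c_k,c_{K-k})\Big).
$$
Let $a=\lceil K/2\rceil$ and $b=K+1-a$. The terms with $k\ge a$ sum to $1/a-1/K$, and the terms with $k<a$ sum to $1/b-1/K$. Therefore
$$
E_1+E'_1\ge\kappa\Big(\frac1a+\frac1b\Big)\ge\frac{4\kappa}{K+1}. \qquad ∎
$$

## V. Converse for Arbitrary Schemes

Let $t\ge2$ and $K=N-3t\ge0$. Partition the workers into four sets with
$$
|\mathcal S_1|=|\mathcal S_2|=t,\qquad|\mathcal C_0|=t-2,\qquad|\mathcal U|=K+2. \tag{3}
$$
Put $T_1=(O_0,O_{\mathcal S_1})$ and $T_2=O_{\mathcal S_2}$. Define two polymatroids on $\mathcal U$ by
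$$
\rho_1(\mathcal P)=H(O_{\mathcal P}\mid T_1),\qquad\rho_2(\mathcal Q)=H(O_{\mathcal Q}\mid T_2).
$$

We first show that $D_\rho$ bounds the information which survives the loss of any one worker, even in the presence of side information $W$.

**Lemma 3.** *Let $\rho(\mathcal P)=H(O_{\mathcal P}\mid T)$, and let $\mathcal P$ be nonempty. If $Z$ is a function of $(O_{\mathcal P\setminus i},T,W)$ for every $i\in\mathcal P$, then*
$$
H(Z\mid T,W)\le D_\rho(\mathcal P)+|\mathcal P|\,H(W).
$$

**Proof:** By the chain rule, and because conditioning reduces entropy,
$$
\begin{aligned}
\rho(\mathcal P)&\ge H(O_{\mathcal P}\mid T,W)=H(Z\mid T,W)+H(O_{\mathcal P}\mid Z,T,W)\\
&\ge H(Z\mid T,W)+\sum_{i\in\mathcal P}H(O_i\mid O_{\mathcal P\setminus i},Z,T,W).
\end{aligned}
$$
By hypothesis, $Z$ can be dropped from each conditioning in the sum. Dropping $W$ as well increases each term by at most $H(W)$. So the $i$-th term is at least $\rho(\mathcal P)-\rho(\mathcal P\setminus i)-H(W)$. ∎

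The next lemma is the main step. In a nonlinear scheme, the part of the input that a group determines can change from one execution to another. We show that this part has a short description when the matrices are tall.

**Lemma 4.** *Let $w=4v^2+2v\log_qz$. For every partition of $\mathcal U$ into nonempty sets $\mathcal P$ and $\mathcal Q$,*
$$
D_{\rho_1}(\mathcal P)+D_{\rho_2}(\mathcal Q)\ \ge\ 2zv-|O_0|-(K+4)w .
$$

**Proof:**

**Step 1 (Side information).** For an honest execution $e$, consider all honest executions $e''$ that agree with $e$ on $T_2$, and on $O_{\mathcal Q\setminus j}$ for at least one $j\in\mathcal Q$. Let $\mathcal M(e)$ be the set of the resulting differences $(\mathbf A'',\mathbf B'')=\mathbf X(e'')-\mathbf X(e)$.

Let $L_A\subseteq\mathbb F_q^v$ be the span of all rows of all the matrices $\mathbf A''$ that occur in $\mathcal M(e)$. Define $L_B$ in the same way from the matrices $\mathbf B''$.

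Since $\dim L_A\le v$, there is a list $I_A$ of $v$ row indices, with repetitions allowed, such that the rows with these indices of the matrices $\mathbf A''$ already span $L_A$. Choose $I_B$ in the same way for $L_B$. Make both choices by a fixed rule, and put
$$
W(e)=\big(L_A,\ L_B,\ I_A,\ I_B,\ \text{rows }I_A\text{ of }\mathbf A(e),\ \text{rows }I_B\text{ of }\mathbf B(e)\big).
$$
The space $\mathbb F_q^v$ has at most $q^{v^2}$ subspaces. So $W$ takes at most $q^{4v^2}z^{2v}$ values, and $H(W)\le w$.

Regard $\mathbf A$ and $\mathbf B$ as linear maps on $\mathbb F_q^v$, and define the restrictions
$$
Z_1=\big(\mathbf A|_{L_B},\ \mathbf B|_{L_A}\big),\qquad Z_2=\big(\mathbf A|_{L_A^\perp},\ \mathbf B|_{L_B^\perp}\big).
$$

**Step 2 ($Z_2$ is a function of $(O_{\mathcal Q\setminus j},T_2,W)$ for every $j\in\mathcal Q$).** If $e$ and $e''$ agree on these three variables, then their input difference lies in $\mathcal M(e)$. So $\mathbf A''$ vanishes on $L_A^\perp$ and $\mathbf B''$ vanishes on $L_B^\perp$. Hence $Z_2(e'')=Z_2(e)$.

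**Step 3 ($Z_1$ is a function of $(O_{\mathcal P\setminus i},T_1,W)$ for every $i\in\mathcal P$).** Let $e$ and $e'$ agree on these three variables, and let $(\mathbf A',\mathbf B')$ be their input difference. Take any $(\mathbf A'',\mathbf B'')\in\mathcal M(e)$, with its execution $e''$ and its index $j$. Lemma 1 applies with $\mathcal C=\mathcal C_0\cup\{i,j\}$, so (1) holds.

Because $W(e')=W(e)$, the rows $I_A$ of $\mathbf A'$ and the rows $I_B$ of $\mathbf B'$ are zero. For $r\in I_A$, row $r$ of (1) therefore reads
$$
(\text{row }r\text{ of }\mathbf A'')\,\mathbf B'^T=0 .
$$
As $r$ and $\mathbf A''$ vary, these rows span $L_A$. So $\mathbf B'$ vanishes on $L_A$. For $r\in I_B$, column $r$ of (1) reads
$$
\mathbf A'\,(\text{row }r\text{ of }\mathbf B'')^T=0 .
$$
So $\mathbf A'$ vanishes on $L_B$. Hence $Z_1(e')=Z_1(e)$.

**Step 4 (Entropy count).** Let $d=\dim L_A+\dim L_B$, which is a function of $W$. Given $(W,Z_1)$, at most $q^{z(2v-d)}$ inputs are possible. Given $(W,Z_2)$, at most $q^{zd}$ inputs are possible. Thus
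$$
H(\mathbf X\mid W,Z_1)+H(\mathbf X\mid W,Z_2)\le2zv .
$$
Privacy for $\mathcal S_1$ and for $\mathcal S_2$ gives
$$
H(\mathbf X\mid T_1,W)\ge2zv-|O_0|-w,\qquad H(\mathbf X\mid T_2,W)\ge2zv-w .
$$
For $l=1,2$ we have $H(\mathbf X\mid T_l,W)\le H(Z_l\mid T_l,W)+H(\mathbf X\mid W,Z_l)$. Combining these inequalities,
$$
H(Z_1\mid T_1,W)+H(Z_2\mid T_2,W)\ge2zv-|O_0|-2w .
$$
By Steps 2 and 3 and Lemma 3, the left side is at most $D_{\rho_1}(\mathcal P)+D_{\rho_2}(\mathcal Q)+(K+2)w$. ∎

**Proof of Theorem 1:** The lower bound in Lemma 4 equals $\kappa=2zv(1-\eta)$. Each of $\rho_1(\{i\})$ and $\rho_2(\{i\})$ is at most $|O_i|\le2zv\lambda$. Lemma 2 gives $K\ge1$ and $4zv\lambda\ge 4\kappa/(K+1)$, which is the claim. ∎

**Proof of Theorem 2:** Suppose that a scheme with $\lambda\le1/m$ and $\lambda_0\le1/(4m)$ has at most $3t+2m-2$ workers. After adding workers that take no part, we may assume that $N=3t+2m-2$. Then
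$$
\eta\le\frac1{4m}+\frac{2m+2}{16m^2}.
$$
If $m=1$, then $\eta\le1/2$ and $N=3t$, which contradicts Theorem 1. If $m\ge2$, then $\eta<1/(2m)$. Theorem 1 then gives $\lambda\ge2(1-\eta)/(2m-1)>1/m$, again a contradiction. The matching scheme is in Section VIII. ∎

## VI. Converse for Algebraic Schemes

For an algebraic scheme, (F1) and (F2) are universal statements about fixed polynomials. Property (F3) is a statement of the form "for all, there exists". All three hold in every finite field of large characteristic $p$. They therefore hold in $\overline{\mathbb F}_p$, because any finitely many of its elements lie in a finite subfield.

By the Lefschetz principle, a first-order statement that holds in $\overline{\mathbb F}_p$ for all large $p$ holds in $\mathbb C$. So (F1)–(F3), and hence Lemma 1, hold over $\mathbb C$. Over $\mathbb C$, honest executions are parametrized polynomially by the affine space of inputs and random symbols.

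**Proof of Theorem 3:** As before, suppose that $N=3t+2m-2$, and use the partition (3), with $K=2m-2$. Choose a point $e$ of the parameter space at which the differentials of all the maps $O_{\mathcal S}$ and $(\mathbf X,O_{\mathcal S})$ have maximal rank. Put $V_{\mathcal S}=\ker dO_{\mathcal S}$ at $e$. By the constant rank theorem, $V_{\mathcal S}$ is the tangent space of the fiber of $O_{\mathcal S}$ through $e$.

For $l=1,2$, property (F3) says that the image of $(\mathbf X,O_{\mathcal S_l})$ is the product of $\mathbb C^{2zv}$ and the image of $O_{\mathcal S_l}$. In characteristic zero, the maximal rank of the differential equals the dimension of the image. Hence $d\mathbf X$ maps $V_{\mathcal S_l}$ onto $\mathbb C^{2zv}$.

Define polymatroids and subspaces by
$$
\rho_l(\mathcal P)=\operatorname{rank}\big(dO_{\mathcal P}|_{V_{\mathcal S_l}}\big),\qquad
M_l(\mathcal P)=\sum_{i\in\mathcal P}V_{\mathcal S_l\cup(\mathcal P\setminus i)} .
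$$
Each summand contains $V_{\mathcal S_l\cup\mathcal P}$. The map $dO_{\mathcal P}$ sends the $i$-th summand onto a subspace of dimension $\rho_l(\mathcal P)-\rho_l(\mathcal P\setminus i)$ inside the coordinates of worker $i$. These images are independent. So $M_l(\mathcal P)$ has codimension $D_{\rho_l}(\mathcal P)$ in $V_{\mathcal S_l}$, and
$$
\dim d\mathbf X\big(M_l(\mathcal P)\big)\ge2zv-D_{\rho_l}(\mathcal P). \tag{4}
$$

Let $\mathcal P,\mathcal Q$ partition $\mathcal U$, and let $i\in\mathcal P$ and $j\in\mathcal Q$. Let $e'$ and $e''$ move along curves through $e$ in the fibers of $O_{\mathcal S_1\cup(\mathcal P\setminus i)}$ and $O_{\mathcal S_2\cup(\mathcal Q\setminus j)}$, respectively. Lemma 1 applies with $\mathcal C=\mathcal C_0\cup\{i,j\}$. Differentiate (1) once along each curve and take the trace. This shows that $d\mathbf X(M_1(\mathcal P))$ and $d\mathbf X(M_2(\mathcal Q))$ are orthogonal under the nondegenerate bilinear form
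$$
\operatorname{tr}\big(\mathbf A'\mathbf B''^T+\mathbf A''\mathbf B'^T\big).
$$
Their dimensions therefore sum to at most $2zv$. By (4),
$$
D_{\rho_1}(\mathcal P)+D_{\rho_2}(\mathcal Q)\ge2zv .
$$
Since $\rho_l(\{i\})\le|O_i|$, Lemma 2 gives $\lambda\ge2/(2m-1)>1/m$. This proves the converse. The scheme of Section VIII is algebraic and attains the bound. ∎

## VII. The Number of Multiplications

We would like to express the derivative of the output error through the derivatives of the checks. This can fail when a check vanishes to higher order. The next lemma avoids the problem by moving to nearby smooth level sets. Bürgisser [17] used a perturbation of this kind to bound the approximative complexity of factors of a polynomial.

**Lemma 5.** *Let $\mathcal Z$ be a smooth irreducible complex variety. Let $\mathcal E$ be an irreducible component, of codimension $c\ge1$, of the zero set of finitely many regular functions on $\mathcal Z$. Let $\mathcal E^\circ$ be a dense Zariski-open subset of $\mathcal E$. Then there are $c$ linear combinations $h=(h_1,\dots,h_c)$ of these functions, and a holomorphic map $\gamma(\theta,\epsilon)$ into $\mathcal Z$, defined near the origin of $\mathbb C^{\dim\mathcal E}\times\mathbb C$, such that:*

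1. *$\gamma(\cdot,0)$ is a chart of $\mathcal E$ around a smooth point of $\mathcal E^\circ$;*
2. *for $\epsilon\ne0$, the map $h$ is constant on the image of $\gamma(\cdot,\epsilon)$, and $dh$ is surjective at every point of that image.*

**Proof:** For $c$ general linear combinations $h$, the variety $\mathcal E$ is still a component of $h^{-1}(0)$. The critical values of $h$ lie in a proper closed subvariety of $\mathbb C^c$. Choose a line $\mathbb Cy$ that is not contained in this subvariety.

Let $\mathcal W$ be an irreducible component of $h^{-1}(\mathbb Cy)$ that contains $\mathcal E$. On $\mathcal W$ we have $h=\psi y$ for a regular function $\psi$. The set $h^{-1}(\mathbb Cy)$ is defined by $c-1$ equations, so $\dim\mathcal W>\dim\mathcal E$. Also, $\mathcal E$ is a component of $\{\psi=0\}$ in $\mathcal W$. Hence $\mathcal E$ has codimension one in $\mathcal W$.

In the normalization of $\mathcal W$, choose a prime divisor that maps onto $\mathcal E$. At a general point of this divisor, both the normalization and the divisor are smooth, and the map from the divisor to $\mathcal E^\circ$ is a local isomorphism. Near such a point there are coordinates $(\theta,\epsilon)$ in which the divisor is $\{\epsilon=0\}$ and $\psi=\epsilon^k$ for some $k\ge1$.

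Let $\gamma$ be the map to $\mathcal Z$ in these coordinates. Then $h(\gamma(\theta,\epsilon))=\epsilon^ky$, which is a regular value of $h$ for all small $\epsilon\ne0$. ∎

**Proof of the lower bound in Theorem 4:** Split the workers outside $\mathcal U$ into sets $\mathcal S_1,\mathcal S_2,\mathcal C$ of size $t$, and put $s=\sum_{n\in\mathcal U}s_n$.

**Step 1 (Accepted runs).** For $l=1,2$, let $\mathcal V_l$ be the smooth locus of the Zariski closure of the set of honest views of $\mathcal S_l$. Let $\mathcal V_3$ be the affine space of all formal views of $\mathcal U$, the sources and the master, with one coordinate for each input, random or received symbol. Put $\mathcal Z=\mathcal V_1\times\mathcal V_2\times\mathcal V_3$.

Impose three kinds of equations on $\mathcal Z$:

- each symbol received from a party outside $\mathcal C$ equals the value computed by its sender;
- all copies of a symbol broadcast by $\mathcal C$ agree;
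- all symbols checked outside $\mathcal C$ are zero.

Each equation is a sum of three functions, one on each factor. The functions on $\mathcal V_3$ are computed together by one circuit with at most $s$ multiplications.

Let $\varphi$ be $\mathbf A\mathbf B^T$ minus the output of the master. The output is an affine function on $\mathcal V_3$, so $\varphi$ is not identically zero on $\mathcal Z$. By (F2), $\varphi$ vanishes on the solution set of the equations.

The general honest executions give an irreducible subset of the solution set. Let $\mathcal E$ be a component that contains it. By (F3), both maps $\mathcal E\to\mathcal V_l\times\mathbb C^{2zv}$, which record the view of $\mathcal S_l$ and the input, are dominant. So both are submersions on a dense open set $\mathcal E^\circ$. Apply Lemma 5.

**Step 2 (Two families of directions).** Work in product coordinates on $\mathcal Z$, with the given affine coordinates on $\mathcal V_3$. Put $J=\partial_\theta\gamma(0,\epsilon)$. The submersion property persists for small $\epsilon$. So there are linear maps $\mathbf A'\mapsto\xi$ and $\mathbf B''\mapsto\zeta$, bounded as $\epsilon\to0$, such that:

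- $J\xi$ has zero $\mathcal V_1$-component and input component $(\mathbf A',0)$;
- $J\zeta$ has zero $\mathcal V_2$-component and input component $(0,\mathbf B'')$.

Let $\nabla^2$ denote the second derivative at $\gamma(0,\epsilon)$. Then
$$
\nabla^2\varphi(J\xi,J\zeta)=\mathbf A'\mathbf B''^T .
$$
In $\nabla^2h(J\xi,J\zeta)$, the functions on $\mathcal V_1$ and $\mathcal V_2$ contribute nothing. Let the multiplication gates of the circuit on $\mathcal V_3$ compute $a_gb_g$. By induction on the circuit, the second derivative of every wire is a linear combination of the forms $da_g\otimes db_g+db_g\otimes da_g$. Hence $\nabla^2h(J\xi,J\zeta)$, as a bilinear map of $(\mathbf A',\mathbf B'')$, has rank at most $2s$.

**Step 3 (The limit).** Let $\epsilon\neq0$ and $G=\partial_\theta^2\gamma(0,\epsilon)(\xi,\zeta)$. Since $h\circ\gamma$ does not depend on $\theta$,
$$
\nabla^2h(J\xi,J\zeta)+dh\,G=0 .
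$$
Since $\varphi\circ\gamma$ vanishes at $\epsilon=0$,
$$
d\varphi\,J=O(\epsilon),\qquad\nabla^2\varphi(J\xi,J\zeta)+d\varphi\,G=O(\epsilon).
$$
The matrix $J$ has a bounded left inverse $J^+$. Its image equals $\ker dh$, by a count of dimensions. The map $d\varphi\,(I-JJ^+)$ vanishes on this kernel, so it equals $\Lambda_\epsilon\,dh$ for some matrix $\Lambda_\epsilon$. Thus $d\varphi=\Lambda_\epsilon\,dh+O(\epsilon)$. As $G$ is bounded, we obtain
$$
\mathbf A'\mathbf B''^T=\Lambda_\epsilon\,\nabla^2h(J\xi,J\zeta)+O(\epsilon).
$$
Matrix multiplication is therefore a limit of bilinear maps of rank at most $2s$. So $\underline R\le2s$. ∎

## VIII. Multiplication of Two Matrices with 3t+2m−1 Workers

We use the polynomial sharing of [1]. The verification in [1] makes each worker multiply additional random matrices, which raises its load above $1/m$. We replace it by a syndrome check, with the removal of exposed workers in the spirit of [18]. No new technique is needed for this direction.

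We use two results of [2], proved in full in [19], together with sequential composition. Both hold with perfect security against $t$ malicious parties when $N>3t$ and $q>N$.

- *Verifiable secret sharing (VSS)* leaves the honest parties with degree-$t$ Shamir shares of a value chosen by the dealer. If the dealer is honest, the adversary learns only its own shares.
- *The BGW protocol* computes any function of the parties' inputs and reveals only its value.

Let $N=3t+2m-1$, and let $\alpha_1,\dots,\alpha_N$ be distinct nonzero elements of $\mathbb F_q$.

**1- Sharing phase:** Split $\mathbf A$ and $\mathbf B$ into $m$ equal column blocks each. The sources form
$$
\mathbf F_A(x)=\sum_{j=0}^{m-1}\mathbf A_jx^j+\sum_{l=0}^{t-1}\mathbf R_lx^{m+l},\qquad
\mathbf F_B(x)=\sum_{j=0}^{m-1}\mathbf B_{m-1-j}x^j+\sum_{l=0}^{t-1}\mathbf R'_lx^{m+l},
$$
where the $\mathbf R_l$ and $\mathbf R'_l$ are independent and uniform. Worker $n$ receives $\mathbf F_A(\alpha_n)$ and $\mathbf F_B(\alpha_n)$. The polynomial $\mathbf P(x)=\mathbf F_A(x)\mathbf F_B(x)^T$ has degree less than $N-t$, and its coefficient of $x^{m-1}$ is $\mathbf A\mathbf B^T$.

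**2- Multiplication phase:** Worker $n$ loads its two shares, which together have $2zv/m$ symbols. It computes $\mathbf P(\alpha_n)$ and distributes the entries by VSS. Let $\tilde{\mathbf P}_n$ be the matrix that it actually shares.

**3- Verification phase:** The workers keep a public set $\mathcal D$ of exposed malicious workers, which is initially empty. They compute and open the syndrome of $(\tilde{\mathbf P}_n)_{n\notin\mathcal D}$ for the Reed–Solomon code of dimension $N-t$. This code has distance $t-|\mathcal D|+1$, and at most $t-|\mathcal D|$ of its positions are wrong. So if the syndrome is zero, all these positions are correct, and the phase ends.

Otherwise, let $(i,j)$ be the first matrix entry with a nonzero syndrome. Each worker $n$ enters the following data into the BGW protocol: row $i$ of $\mathbf F_A(\alpha_n)$, row $j$ of $\mathbf F_B(\alpha_n)$, and its shares of the $(i,j)$ entries of all the $\tilde{\mathbf P}_{n'}$.

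The function being computed first corrects the data of up to $t$ workers, which is possible because $N\ge3t+m$. It then outputs the set of $n'$ for which $\tilde{\mathbf P}_{n'}$ and $\mathbf P(\alpha_{n'})$ differ at $(i,j)$. These workers are malicious, and at least one of them is not yet in $\mathcal D$. They are added to $\mathcal D$, and the phase is repeated.

**4- Reconstruction phase:** The matrix $\mathbf A\mathbf B^T$ is a linear combination of $(\tilde{\mathbf P}_n)_{n\notin\mathcal D}$. Each worker applies this combination to its shares and sends the result to the master. The master decodes, correcting up to $t$ errors.

When nobody deviates, VSS, the openings and the decoding consist only of linear operations and zero checks. The absence of a complaint can be broadcast as the symbol $0$, which everyone checks. Hence $\lambda=1/m$ and $\lambda_0=0$. With $\alpha_n=n$, the scheme is algebraic.

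An attack never forces the large products to be recomputed. It causes at most $t$ calls to the BGW protocol, each with $2v+N$ input symbols per worker.

For the upper bound in Theorem 4, take $m=\lceil(N-3t)/2\rceil$ and use $3t+2m-1\le N$ of the workers. Take a bilinear algorithm with $R$ products, and divide the products into groups of size at most $m$. For each group, the sources share the left factors and the right factors by packed sharing of degree $m+t-1$ [3]. Each worker performs one multiplication per group. The product polynomials again have degree less than $N-t$, and $\mathbf A\mathbf B^T$ is a linear function of them. Phases 2–4 then apply, with groups in place of matrix entries. This gives
$$
s_n\le\lceil R/m\rceil\le\lceil2R/(N-3t)\rceil .
$$

## IX. Proof of Privacy for the Scheme

We may assume that exactly $t$ workers are corrupted, by adding workers that follow the protocol. By composition, we may replace VSS and the BGW calls by their ideal versions. We generate the adversary's view phase by phase, without using $\mathbf X$.

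In Phase 1, the adversary sees $t$ evaluations of each sharing polynomial. They are uniform and independent of $\mathbf X$.

In Phase 2, it sees $t$ Shamir shares of each value shared by an honest worker. These are also uniform, and independent of everything seen before.

In Phase 3, the syndromes and the exposed sets depend only on the errors $\tilde{\mathbf P}_n-\mathbf P(\alpha_n)$ of the corrupted workers. These errors are determined by the adversary's own shares and its inputs to VSS. Each opened polynomial has degree at most $t$, so it is determined by its constant term and the adversary's $t$ shares.

The workers receive nothing in Phase 4. This proves privacy for the workers.

The honest messages to the master lie on a polynomial of degree at most $t$ with constant term $\mathbf A\mathbf B^T$. They are therefore determined by $\mathbf A\mathbf B^T$ and the adversary's $t$ shares. So even the joint view of the master and the corrupted workers can be generated from $\mathbf A\mathbf B^T$ alone. The same argument applies to the packed variant. This completes the proofs of Theorems 2, 3 and 4. ∎
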